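# Short Proofs for the Swapping Problem

Claude

*Autonomous unpublished manuscript*

In the swapping problem, a vehicle of unit capacity must rearrange typed objects among the vertices of a graph. For symmetric lengths obeying the triangle inequality, Anily and Hassin proved that two patching algorithms return routes at most 2.5 times as long as the optimum, and that the constant is tight under unfavorable choices by the algorithms. We give one short proof for both algorithms. The upper bound keeps the original division of the cost but is proved from first principles. Tightness follows from an instance given by a single formula, with no plane geometry. We also prove their theorem on the structure of optimal routes without their rerouting lemma.

## 1. INTRODUCTION

We are given a complete undirected graph $G=(V,E)$ with lengths $c_{uv}\ge 0$, where $c_{vv}=0$, and a vertex called the *depot*. Vertex $v$ holds one object of type $a_v$ and must end up with one of type $b_v$. The types are $0,1,\ldots,m$, with $0$ standing for the absence of an object. Each type occurs equally often among the $a_v$ and among the $b_v$.

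The vehicle carries at most one object, and it is empty at the depot when it starts and when it finishes. Some types are declared *droppable*. An object of such a type may be left at any vertex, occupied or not, and collected later; this is a *drop*. A *route* is a closed walk from the depot, together with loading instructions that produce the final state. The *type* of an edge of the walk is that of its load, and an edge of type $0$ is a *deadheading*. Repeated traversals count as different edges. We write $OPT$ for the minimum length of a route. An instance is *simple* if $\{a_v,b_v\}=\{1,2\}$ for all $v$.

**Example 1.1.** *Place four objects of different types at the points $0,1,2,3$ of a line, with the depot at $0$. The two outer objects are to be exchanged, and so are the two inner ones. The route $0,1,2,1,3,0$ does this in length $8$ by dropping the first object at $1$. Without drops, the vehicle must travel at least $8$ loaded and must also deadhead between the two pairs in both directions, for a total of at least $10$.*

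All results depend on the following hypothesis.

**Assumption 1.2.** $c_{uw}\le c_{uv}+c_{vw}$ *for all* $u,v,w\in V$.

The main result of Anily and Hassin [1, Theorems 3.4–3.6 and 3.8] is that two polynomial algorithms, modeled on the patching method of Gilmore and Gomory [8], have worst-case ratio exactly 2.5, even on simple instances. We prove it in Section 3. Their other principal result [1, Theorem 2.7] describes a suitable optimal route at each vertex. We prove it in Section 2. The two sections are independent, and the proofs differ from the original ones in three ways.

- One pairing at each vertex gives the assignment bound, with no separate treatment of drops or empty vertices. One Euler tour then gives the feasibility of both algorithms.
- The tight example has the integer distances $\max\{2,|i-j|\}$, and every verification is a count.
- The structure theorem follows by regarding the whole journey of an object as one arc. This removes the rerouting lemma of [1], which rearranges a walk under precedence constraints.

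The gain is smallest for the inequality $APX\le 2.5\,OPT$ itself, where $APX$ is the length of the computed route. Its original proof is already short once the theorem of Christofides [4] and Serdyukov [11] is granted. We keep the accounting $1+1+\frac12$, include the Christofides–Serdyukov argument, and claim no new principle for it. Our pairing is the usual decomposition of a flow into paths. Our example simplifies that of [1], which builds on Cornuéjols and Nemhauser [5].

A related problem is the preemptive stacker crane problem, in which every object has a prescribed destination. The idea of linking Eulerian components by drops was used there by Atallah and Kosaraju [2] and by Frederickson and Guan [7]. Kerivin et al. [10] represent its solutions by trees, and Kerivin, Lacroix and Mahjoub [9] characterize the existence of Euler tours that respect arc-disjoint precedence paths. Lemma 2.2 is a form of this idea. For a single type of object, Chalasani and Motwani [3] obtain the ratio 2 by matroid intersection. For the general problem, the proofs in [1] are the simplest earlier ones known to us.

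We use two standard facts without proof. First, a connected digraph that is *balanced* (indegree equals outdegree at each vertex) has an Euler tour. Second, minimum spanning trees and minimum-length perfect matchings, including assignments, can be computed in polynomial time (see [6] for matchings). The second fact is needed only for the running time.

## 2. TRIPS AND DROPS

As in [1], we consider optimal routes with as few edges as possible, and we call them *minimal*. Then

$$\text{no two consecutive edges of a minimal route have the same type.}\tag{2.1}$$

Indeed, two such edges $(u,v),(v,w)$ could be replaced by $(u,w)$, or deleted if $u=w$. If they carry different objects, those objects exchange their remaining itineraries.

**Definition 2.1.** *The* trip *of an object that is moved is the walk formed by the edges carrying it. Each deadheading is a trip by itself. The* trip graph *of a route has vertex set $V$ and one arc for each trip, from its first vertex to its last.*

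The first edge of an object's trip is a *pickup* at its tail, and the last is a *delivery* at its head. Each vertex has at most one pickup and at most one delivery. In a minimal route, (2.1) shows that an object is dropped at every interior vertex of its trip. So only trips of droppable objects have interior vertices.

The trip graph is balanced, because the route is closed and each passage of a trip through a vertex uses one entering and one leaving edge. Each component therefore has an Euler tour, which is empty for an isolated vertex. In Example 1.1 the components are $\{0,3\}$ and $\{1,2\}$. We reassemble the trips by a recursive procedure.

> SERVE($v$): Mark the component of $v$. Perform its trips in the order of an Euler tour starting at $v$. Whenever a trip reaches an interior vertex $w$ whose component is unmarked, drop the object, call SERVE($w$), and reload the object.

**Lemma 2.2.** *Applied to the trips of a minimal route $R$, and with any choice of Euler tours,* SERVE(depot) *produces a minimal route.*

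*Proof.* A call SERVE($v$) starts and ends at $v$ with an empty vehicle. No trip is performed twice, each object moves only along its own trip, and only droppable objects are dropped. It remains to show that no trip is omitted.

Otherwise, take the first edge of $R$ that lies on an omitted trip. It is the first edge of that trip. Its tail is the depot or the head of the preceding edge of $R$, so the procedure visits it. But the component of every visited vertex gets marked, and all trips of a marked component are performed. This is a contradiction. ■

**Theorem 2.3** (Anily and Hassin). *Some optimal route has the following properties at every vertex $v$.*

(i) *The edges at $v$ consist of at most one pickup, at most one delivery, at most one entering and one leaving deadheading, and the two edges of at most one drop.*

(ii) *If an object is dropped at $v$, then $v$ is not the depot, and the object arrives on the first edge into $v$ and leaves on the last edge out of $v$. In this case the pickup and the delivery, if both exist, are consecutive among the edges at $v$. This remains true with the leaving deadheading in place of the pickup when $a_v=0$, and the entering one in place of the delivery when $b_v=0$.*

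*Proof.* Take a route produced by Lemma 2.2. By (2.1), a trip can pass through $v$ only if the passage triggers the call SERVE($v$). At that moment the component of $v$ is unmarked, so $v$ is not the depot and has not been visited before. No trip passes through $v$ later, and all trips that begin or end at $v$ are completed during the call. Hence there is at most one drop at $v$, and it uses the first entrance and the last exit.

Now view the Euler tour of the component of $v$ cyclically, and cut it at its visits to $v$ into closed *excursions*. We claim that

$$\text{if an excursion ends with a deadheading, no other one begins with a deadheading.}\tag{2.2}$$

Suppose that $L$ ends with one and $L'\ne L$ begins with one. Excursions may be arranged in any cyclic order, so place $L'$ directly after $L$. If the component is served from $v$, start its tour with $L$. Lemma 2.2 now gives a minimal route with two consecutive deadheadings, contrary to (2.1).

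Suppose there are at least two excursions. At most one ends with a delivery, so some excursion $L$ ends with a deadheading. By (2.2), every other excursion begins with the pickup. Hence there is only one other, $L'$, and $L$ begins with a deadheading. By (2.2) again, $L'$ ends with the delivery.

Thus either there is at most one excursion, or there are two, one running from the pickup to the delivery and the other from a deadheading to a deadheading. This proves (i). If there is a drop at $v$, the tour of its component starts at $v$. The first and last edges of each excursion are then consecutive among the edges at $v$, which completes (ii). ■

## 3. PATCHING AND ITS WORST CASE

Call a permutation $\pi$ of $V$ *admissible* if $b_{\pi(v)}=a_v$ for all $v$, and $\pi(v)=v$ whenever $a_v=b_v$. Its length is $c(\pi)=\sum_v c_{v\pi(v)}$. A shortest admissible permutation is found by solving one assignment problem for each type.

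**Lemma 3.1.** *Some admissible permutation has length at most $OPT$.*

*Proof.* Fix an optimal route and make two lists at each vertex $v$:

$$a_v\text{ and the edges entering }v;\qquad\qquad b_v\text{ and the edges leaving }v.$$

Objects are conserved, so each type $j\ge1$ occurs equally often in the two lists. The lists are equally long, so the same holds for type $0$. Pair the entries of one list with entries of the same type in the other, pairing $a_v$ with $b_v$ when they are equal.

Following these pairs from $a_v$ leads along edges of type $a_v$ to some entry $b_w$; set $\pi(v)=w$. Since the pairings are one-to-one, these chains do terminate, share no edge, and end at different entries. So $\pi$ is admissible, and $c(\pi)\le OPT$ by Assumption 1.2. ■

Let $X$ consist of the depot and the vertices with $a_v\ne b_v$. Every route visits all of $X$. An admissible permutation divides $X$ into cycles, the depot possibly forming a cycle by itself.

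**Algorithm 3.2.**

3.2.1. Compute a shortest admissible permutation $\pi$.

3.2.2. Connect the cycles of $\pi$ in $X$ by a set $T$ of edges, using either of two rules.

- *Rule A.* Choose a representative of each cycle, the depot representing its own. Let $T$ be a minimum spanning tree on the representatives.
- *Rule B.* Let $T$ be a shortest set of edges within $X$ that becomes a spanning tree when each cycle is contracted.

3.2.3. Compute a shortest perfect matching $M$ on the vertices of odd degree in $T$.

3.2.4. The multigraph $T+M$ has even degrees. Split it into cycles, direct each cycle, and give these arcs type $0$. For each $v$ with $a_v\ne b_v$, add an arc $(v,\pi(v))$ of type $a_v$. Return an Euler tour of these arcs, starting at the depot.

Rule B gives Algorithm 3.7 of [1]. Rule A gives Algorithm 3.3 of [1], with Christofides' method as its subroutine, if $T+M$ is shortcut to a tour of the representatives before Step 3.2.4. Shortcutting leaves $T+M$ connected, even and no longer, so the proof below covers it.

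Both algorithms in [1] finish with a *clean-up*, which merges consecutive edges of equal type and lets a droppable object ride around a cycle of deadheadings. The clean-up never lengthens a route, so it matters only for tightness.

**Theorem 3.3** (Anily and Hassin). *With either rule, and whichever types are droppable, Algorithm 3.2 returns in polynomial time a route without drops of length $APX\le 2.5\,OPT$.*

*Proof.* The digraph of Step 3.2.4 is balanced and connected on $X$, so the Euler tour exists. Every step takes polynomial time. The only object ever loaded at $v$ is the one initially there, and it goes straight to $\pi(v)$. Hence any Euler tour is a route without drops.

For any $Y\subseteq X$, an optimal route can be shortcut to a tour of $Y$ of length at most $OPT$. Take for $Y$ a set of representatives. The tour contains a spanning tree of $Y$, which is a candidate for $T$ under either rule, so $c(T)\le OPT$. Next take for $Y$ the vertices of odd degree in $T$. Their number is even, and alternate edges of the tour form two perfect matchings, so $c(M)\le OPT/2$. With Lemma 3.1,

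$$APX\le c(\pi)+c(T)+c(M)\le 2.5\,OPT.\qquad ■$$

The next theorem is the tightness result of [1], with a different instance.

**Theorem 3.4.** *For every even $n\ge4$ there is a simple instance with $OPT\le 2n+2$ on which, under either rule, some execution of Algorithm 3.2 and the clean-up returns a route of length at least $5n-6$. This holds whether both types are droppable or neither is. Hence the constant $2.5$ cannot be lowered for these algorithms.*

*Proof.* Take vertices $s_1,\ldots,s_n$ with $(a,b)=(1,2)$ and $t_0,\ldots,t_{n-1}$ with $(a,b)=(2,1)$. The depot is $s_n$. Call the subscript of a vertex its *position*. Vertices at the same position are at distance $0$, and vertices at positions $i\ne j$ are at distance

$$\max\{2,\,|i-j|\}.$$

On positions this is the maximum of two metrics, so Assumption 1.2 holds.

*A short route.* Go down from $n$ to $0$ through the even positions, visiting $t_i$ before $s_i$. Return to $n$ through the odd positions, visiting $s_i$ before $t_i$. This tour alternates between $s$-vertices and $t$-vertices, so exchanging the load at every vertex makes it a route. It changes position $n+1$ times, each time at cost $2$. Thus $OPT\le 2n+2$.

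*The algorithm's route.* The sum of the positions of the $s$-vertices exceeds that of the $t$-vertices by $n$. Each of the two types therefore contributes at least $n$ to any admissible permutation. So Step 3.2.1 may exchange $s_n$ with $t_0$, and $s_i$ with $t_i$ for $0<i<n$, at total cost $2n$.

Different cycles are at distance at least $2$. Either rule may therefore take for $T$ the path $s_1,s_2,\ldots,s_n$, of length $2n-2$. Then $M$ is the single edge $s_1s_n$, of length $n-1$. The total is $5n-3$, and one Euler tour is

$$s_n,t_0,s_n,\quad s_{n-1},t_{n-1},s_{n-1},\quad\ldots,\quad s_1,t_1,s_1,\quad s_n .$$

*The clean-up.* The types along this tour are $1,2,0,1,2,0,\ldots$, so nothing changes if drops are forbidden. If they are allowed, let the object brought from $t_0$ ride around the cycle of deadheadings, and merge consecutive edges of type $2$. The result is

$$s_n,t_0,\quad s_{n-1},t_{n-1},\quad\ldots,\quad s_1,t_1,\quad s_n,$$

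of length $n+(n-1)+2(n-2)+(n-1)=5n-6$. Its types alternate between $1$ and $2$, so the clean-up stops. ■

## 4. FINAL REMARKS

The constant can be read off the example. Apart from end effects, the algorithm pays $5$ per position: $2$ for the assignment, $2$ for the tree and $1$ for the matching. The short route pays $2$.

The example of [1] lies in the Euclidean plane, a property that their theorem does not assert and that our example lacks. Their closing remarks also discuss patching for the traveling salesman problem. The short route and the last route above are both tours, so our example applies to tours that must alternate between two classes of vertices. We make no claim for the unrestricted assignment relaxation, which could attach $s_n$ and $t_0$ to neighboring pairs at constant cost.

We have not found a way to reach 2.5 without the nonbipartite matching of Step 3.2.3. Doubling $T$ instead gives the ratio 3 [1, Remark 3.9]. It would be interesting to know whether assignments and spanning trees alone suffice.
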